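# What Normal Draws Certify in MCMC Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC maximum likelihood samples from the likelihood raised to a power $J$, and $J$ is judged large enough once the parameter draws look normal. The limit theorem behind this rule runs the other way: it deduces normality from a regular maximum. We prove converses for real-analytic log-likelihoods on a compact box, assuming neither identification nor nonsingular information. First, let the dominating measure be flat, and let every linear combination of the stationary draws be within a small Kolmogorov distance $\varepsilon$ of normal. Then their mean is within $O(\varepsilon)$ standard deviations of a nondegenerate local maximum, and the reported standard errors have relative error $O(\varepsilon)$. The constants depend on the model, but are uniform in $J$ and over compact sets of data. Second, if each coordinate separately has a normal limit as $J\to\infty$, under any centering and scaling, then there is exactly one interior global maximizer and its information is nonsingular. The second result fails for infinitely differentiable likelihoods, and it fails if only skewness and kurtosis are checked. Both results apply to the stochastic volatility model with nonzero returns and volatility of volatility bounded away from zero. In the unrestricted univariate Merton model with a conjugate dominating measure, the draws become normal for generic data although no maximum likelihood estimate exists.

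*JEL Classification:* C11, C13, C15

*Key words:* MCMC, Maximum Likelihood, Data Cloning, Convergence Diagnostics, Laplace's Method, Weak Identification, Stochastic Volatility, Jumps.

## 1 Introduction

A maximum likelihood estimate (MLE) in a latent state model is hard to verify. The likelihood is an integral over the states, so its gradient and Hessian at a candidate point are not directly available. Nor is it usually known whether the maximum is unique, or whether the information matrix is invertible.

Jacquier, Johannes and Polson (2007), hereafter JJP, propose a check that uses only simulation output. Their algorithm runs a Markov chain on the parameter and $J$ copies of the states, so that the parameter draws have density proportional to the $J$th power of the likelihood. The same construction underlies the method of Doucet, Godsill and Robert (2002) and the data cloning of Lele, Dennis and Lutscher (2007). JJP show that the draws become normal around a regular MLE, and recommend increasing $J$ until normal quantile plots or a Jarque–Bera test are satisfactory. They expect the point estimate to converge before the distribution does.

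In this paper, we ask whether that reverse implication holds. If the draws are normal, what follows about the likelihood? The question matters when regularity is in doubt, so we assume nothing about the maximum. We assume that the log-likelihood is real analytic on a compact box and that the dominating density has a Lipschitz logarithm. All statements concern the stationary distribution of the chain.

There are three results.

1. **Finite $J$.** With a flat dominating measure, a small distance from joint normality bounds, linearly, the errors in the point estimate and the standard errors relative to a nondegenerate local maximum. The bound is uniform over compact sets of data, including data for which the information is singular or nearly so. A further condition on the covariance of the draws excludes any other critical point that is as high.
2. **One parameter.** If the draws of a single analytic function of the parameters have a normal limit, then the scale must be of order $J^{-1/2}$, and the limit is centered at the value of that function at a global maximizer. The other parameters may be unidentified.
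3. **All coordinates.** If each coordinate has a normal limit, then there is exactly one interior global maximizer, its information is nonsingular, and the joint limit theorem of JJP holds.

It is useful to compare these statements with earlier work. Hwang (1980), JJP and Miller (2021) derive normal limits from nonsingular information. Computable finite-sample bounds, such as those of Dehaene (2019) and Kasprzak, Giordano and Broderick (2025), take the mode and its Hessian as inputs. Here these are the unknowns. Athreya and Hwang (2010) and Bras (2022) find limits at degenerate maxima that admit a suitable rescaling. Watanabe (2009) and Larsson (2026) treat general analytic Laplace integrals by resolution of singularities, and our second and third results use that technique. On the diagnostic side, Lele, Nadeem and Schmuland (2010) assess estimability from the decay of the variance and also monitor normality, while Zaharatos and Navidi (2018) show that detecting a deficient model can take impractically many copies. We know of no earlier result that deduces the location, rate and nondegeneracy of the maximum from the shape of the draws.

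We apply the results to the two models studied by JJP. For stochastic volatility, our assumptions hold when the returns are nonzero and the volatility of volatility is bounded away from zero. In the univariate Merton model with a conjugate dominating measure and no lower bound on the variance, the diagnostic is misled as $J\to\infty$. For generic data, the draws become normal around a fit in which the largest outlier is the only day *without* a jump.

Section 2 gives the examples and the main theorems. Sections 3 and 4 treat the two models, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Likelihood Inference from Normal Draws

Let $y$ denote the data, $X$ the latent states and $\theta\in\Theta\subset\mathbb R^d$ the parameter. Write

$$\mathcal L(\theta)=\int p(y|X,\theta)\,p(X|\theta)\,dX,\qquad \ell=\log\mathcal L,\qquad I(\theta)=-\nabla^2\ell(\theta).$$

With $J\ge1$ copies of the states and a dominating density $\mu$, the stationary density of the parameter draws is

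$$\pi_J(\theta)\propto e^{J\ell(\theta)}\mu(\theta). \tag{1}$$

The user fits a normal law $N(m,\Sigma)$ to the draws, and reports $m$ as the MLE and $J\Sigma$ as the inverse information. Typically $m$ and $\Sigma$ are the mean and covariance of the draws, but we allow any $m$ and any positive definite $\Sigma$. We measure the fit by

$$\varepsilon=\sup_{v\ne0}\ \sup_{t\in\mathbb R}\left|\pi_J\!\left(\frac{v'(\theta-m)}{\sqrt{v'\Sigma v}}\le t\right)-\Phi(t)\right|. \tag{2}$$

This is the largest Kolmogorov distance over linear combinations. Equivalently, it is the largest discrepancy between $\pi_J$ and $N(m,\Sigma)$ on a half-space.

### 2.1 The Choice of the Normality Check

Three stylized examples show what a converse can and cannot say. In each, $\mu=1$ and $\ell\le0$. Any such $\ell$ comes from a latent variable model: take $X$ standard exponential and observe that $X>-\ell(\theta)$.

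**Example 1: smoothness is not enough.** Let $\Theta=[-1,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. For $n\ge1$ put

$$b_n=\frac1{(5n)!},\quad a_n=\frac1{(5n+1)!},\quad e_n=\frac1{(5n+4)!},\quad f_n(\theta)=\frac{(\theta-b_n)^2}{2a_n^2}\,\chi(\theta/e_n).$$

Choose integers $1=J_0<J_1<\cdots$ with $\|f_n\|_{C^n}/J_n\le2^{-n}/J_{n-1}$, and set $\ell=-\sum_nf_n/J_n$. Then $\ell$ is infinitely differentiable and its unique maximizer is $0$.

In $-J_n\ell$, the terms after the $n$th total at most $2^{-n}$. The earlier terms are nonnegative and vanish on $[-e_{n-1},e_{n-1}]$. In the variable $t=(\theta-b_n)/a_n$, therefore, $e^{J_n\ell}\to e^{-t^2/2}$ pointwise. Moreover $e^{J_n\ell}\le e^{-t^2/2}$, except on an interval of length $O(n^{-3})$ around $t=-(5n+1)$, where it is at most one.

So $t$ converges to $N(0,1)$ in total variation and in its first two moments. The draws become normal while their mean moves about $5n$ standard deviations away from the MLE.

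**Example 2: skewness and kurtosis are not enough.** On $[-1,1]^2$, in polar coordinates, take the polynomial $\ell=-r^6(1+c\cos6\omega)$ with $0\le c<1$. The information at the MLE is zero. The law of $J^{1/6}\theta$ converges, with all moments, to the density proportional to $e^{\ell}$ on $\mathbb R^2$.

This limit is invariant under rotation by $\pi/3$. Hence every linear combination has skewness zero and kurtosis

$$\frac32\,\frac{Er^4}{(Er^2)^2}=\frac32\,\frac{\Gamma(1/3)}{\Gamma(2/3)^2}\,\frac{K_1K_{1/3}}{K_{2/3}^2},\qquad K_p=\int_0^{2\pi}(1+c\cos6\omega)^{-p}d\omega .$$

At $c=0$ this is about $2.19$. As $c\uparrow1$ we have $K_1\asymp(1-c)^{-1/2}$, $K_{2/3}\asymp(1-c)^{-1/6}$ and $K_{1/3}\asymp1$, so the kurtosis diverges. For some $c$ it equals $3$. Both quantities in the Jarque–Bera statistic then tend to their normal values in every direction, while the reported standard errors grow like $J^{1/3}$.

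**Example 3: at finite $J$, coordinates are not enough.** On $[-1,1]^2$ let $\ell=-y(\theta_1+\theta_2)^2-(\theta_1-\theta_2)^4$, with $y\in[0,1]$. Take $y=J^{-3/4}$. The sum $\theta_1+\theta_2$ is asymptotically normal on the scale $J^{-1/8}$, and the difference is only of order $J^{-1/4}$. Both coordinates are thus arbitrarily close to normal, although the information at the only critical point is singular. A guarantee that is uniform in the data must examine linear combinations, as (2) does.

### 2.2 Properties of the Diagnostic

Let $\mathcal Y$ be a compact set of possible data vectors. It may be a single point. We use two conditions.

*(A1) $\Theta$ is a compact box with nonempty interior, $\mu>0$, and $\log\mu$ is Lipschitz with constant $\Lambda$.*

*(A2) $\ell$ is real analytic in $(\theta,y)$ on a neighborhood of $\Theta\times\mathcal Y$.*

A flat dominating measure has $\Lambda=0$. Ridges, multiple maxima and singular information are all allowed.

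#### 2.2.1 Fixed J

Let $s=\|\Sigma\|^{1/2}$ be the largest fitted standard deviation, and put $\delta=\varepsilon+\Lambda s$.

**Theorem 1:** *Under (A1) and (A2) there are constants $c,C>0$, depending only on $\ell,\Theta,\mathcal Y$ and $\Lambda$, such that the following hold for all $y\in\mathcal Y$, $J\ge1$, $m$ and $\Sigma$.*

*(a) If $\delta\le c$, the ellipsoid $\{|\Sigma^{-1/2}(\theta-m)|\le1/2\}$ lies in the interior of $\Theta$ and contains exactly one critical point $\tilde\theta$ of $\ell$. The matrix $I(\tilde\theta)$ is positive definite, and*

$$|\Sigma^{-1/2}(m-\tilde\theta)|\le C\delta,\qquad(1-C\delta)\,I(\tilde\theta)^{-1}\preceq J\Sigma\preceq(1+C\delta)\,I(\tilde\theta)^{-1}. \tag{3}$$

*(b) If in addition $\delta\det(J\Sigma)^{1/2}\le c$, every other critical point in $\Theta$ has strictly smaller likelihood. In particular, $\tilde\theta$ is a global maximizer whenever the maximum is attained in the interior.*

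*(c) Suppose, in place of (A2), that $\ell$ is $C^{k+1}$ in $\theta$ for some $k\ge2$, with derivative of order $k+1$ bounded in norm by $M$. Then (a) holds with $\delta+JMs^{k+1}$ in place of $\delta$, and with constants that depend only on $d$ and $k$.*

**Proof:** See Appendix A.1.

Part (a) is a precise form of JJP's expectation that the point estimate converges no later than the distribution. It passes from closeness of distribution functions to closeness of two derivatives of the log-density, with no loss in the rate.

The linear rate cannot be improved. Take $d=1$, a flat $\mu$, and a unique interior maximum with $\ell''<0$ and $\ell'''\ne0$. The usual Laplace expansion gives $\varepsilon=O(J^{-1/2})$, and places the mean at a distance of exact order $J^{-1/2}$ standard deviations from the MLE.

The determinant in (b) is also needed. On $[-1,2]$ take

$$\ell=-\theta^2\left[(\theta-1)^4+y(\theta-1)^2+y^4\right],\qquad y=J^{-1/3}.$$

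With $t=(\theta-1)/y$ we have $-J\ell=(1+yt)^2(t^2+yt^4+y)$. The peak near $1$ has unnormalized mass of order $y$, and the higher peak at $0$ has mass of order $y^{3/2}$. For $m=1$ and $\Sigma=y^2/2$ this gives $\varepsilon=O(y^{1/2})$ and $J\Sigma=1/(2y)$. So the exponent $1/2$ in (b) cannot be lowered.

In part (c), the case $k=2$ involves the usual Laplace remainder $JMs^3$. Larger $k$ covers weakly identified problems, in which $s$ decays like a small power of $J$.

#### 2.2.2 Convergence in J

Now fix the data. In contrast with Example 3, one-dimensional checks then suffice.

**Theorem 2:** *Assume (A1) and (A2), and let $g$ be real analytic on a neighborhood of $\Theta$. Suppose that for some $J_n\to\infty$, $b_n\in\mathbb R$ and $a_n>0$,*

$$\frac{g(\theta)-b_n}{a_n}\Rightarrow N(0,1)\quad\text{under }\pi_{J_n}. \tag{4}$$

*Then there are a global maximizer $\hat\theta$ and $\sigma\in(0,\infty)$ such that, along the full sequence $J\to\infty$,*

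$$\sqrt J\,\big(g(\theta)-g(\hat\theta)\big)\Rightarrow N(0,\sigma^2).$$

*Moreover $\sqrt{J_n}\,a_n\to\sigma$ and $(b_n-g(\hat\theta))/a_n\to0$.*

**Theorem 3:** *Assume (A1) and (A2). Suppose that (4) holds for each coordinate $g=\theta_i$, with sequences that may depend on $i$. Then $\ell$ has exactly one global maximizer $\hat\theta$ in the interior of $\Theta$, the matrix $I(\hat\theta)$ is positive definite, and*

$$\sqrt J(\theta-\hat\theta)\Rightarrow N\big(0,I(\hat\theta)^{-1}\big).$$

**Proofs:** See Appendix A.2.

The reason is that analyticity ties the shape of a limit to its rate. At rate $J^{-w}$, the limit has the form $R^wU$, with $R$ Gamma distributed and independent of $U$. Either $U$ has an infinite moment, or it is bounded and the logarithm of the tail is of order $-t^{1/w}$. Only $w=1/2$ is compatible with a normal tail.

### 2.3 Details of the Stopping Rule

The theorems combine into an exact description of when the rule terminates.

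**Corollary:** *Assume (A1) and (A2), fix the data, and suppose that no global maximizer lies on the boundary of $\Theta$. The following are equivalent.*

*(i) Every coordinate satisfies (4).*

*(ii) The MLE is unique and its information is positive definite.*

*(iii) For some $J$, the mean and covariance of $\pi_J$ satisfy the conditions of Theorem 1(a) and (b).*

**Proof:** Theorem 3 gives (i)⇒(ii), and Theorem 1 gives (iii)⇒(ii). Under (ii), $\ell(\hat\theta)-\ell(\theta)$ is bounded below on $\Theta$ by a positive multiple of $|\theta-\hat\theta|^2$. By dominated convergence, $\sqrt J(\theta-\hat\theta)$ tends to $N(0,I(\hat\theta)^{-1})$ in total variation and in all moments. Thus $\delta\to0$ and $J\Sigma$ stays bounded, which gives (i) and (iii). ∎

Two limitations should be kept in mind. First, the constants in Theorem 1(a) and (b) come from a compactness argument. They are not explicit and may depend on the sample size, unlike those in (c). Second, a run of finite length only estimates $\varepsilon$. The true value is at most the empirical one plus the largest Monte Carlo error on a half-space. Normality of the output does not show that the chain has mixed.

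## 3 Application to the Stochastic Volatility Model

Let

$$y_t=e^{h_t/2}\epsilon_t,\qquad h_t=\alpha+\beta h_{t-1}+\sigma_v\eta_t,\qquad t=1,\dots,T,$$

with independent standard normal shocks and $\theta=(\alpha,\beta,\sigma_v)$. The initial state is either fixed or stationary. In the stationary case we require $|\beta|<1$ on $\Theta$.

**Proposition 1:** *Assume (A1). If $\sigma_v>0$ on $\Theta$ and $\mathcal Y$ is a compact subset of $(\mathbb R\setminus\{0\})^T$, then (A2) holds, so Theorems 1–3 apply. If $\Theta$ reaches $\sigma_v=0$ or some returns are zero, $\ell$ is still infinitely differentiable in $\theta$, so Theorem 1(c) applies for every $k$.*

**Proof:** In the first case, $h$ is normal with a mean $\xi$ and a positive definite precision matrix $Q$ that are rational in $\theta$. Hence

$$\mathcal L=\frac{(\det Q)^{1/2}}{(2\pi)^T}\int\exp\Big\{-\tfrac12\sum_t(h_t+y_t^2e^{-h_t})-\tfrac12(h-\xi)'Q(h-\xi)\Big\}dh .$$

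On a small complex neighborhood of any $(\theta,y)\in\Theta\times\mathcal Y$, we have $\operatorname{Re}y_t^2>0$ and $\operatorname{Re}Q$ uniformly positive definite. The integrand is holomorphic there and dominated by $C_0e^{C_0|h|-c_0|h|^2}$, for some $c_0,C_0>0$. So $\mathcal L$ is holomorphic. It is positive at real points, so $\ell$ is analytic.

In the second case, write $h=\xi(\theta)+\sigma_vB(\beta)Z$, with $Z$ standard normal and $B$ smooth. Each derivative of $x\mapsto\exp\{-\frac12(x+y_t^2e^{-x})\}$ is bounded by a multiple of $e^{|x|/2}$. We may therefore differentiate under the expectation over $Z$ any number of times. ∎

## 4 Application to Merton's Jump-Diffusion Model

We consider the univariate version of the time-discretized model used by JJP. Let $n(\cdot\,;\xi,v)$ be the normal density with mean $\xi$ and variance $v$. The parameter $\theta=(\xi,v,\lambda,\xi_Z,v_Z)$ consists of the diffusive mean and variance, the jump probability, and the jump mean and variance. The likelihood is

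$$\mathcal L(\theta)=\prod_{t=1}^T\big[(1-\lambda)\,n(y_t;\xi,v)+\lambda\,n(y_t;\xi+\xi_Z,v+v_Z)\big]. \tag{5}$$

On a compact box with $v$ bounded away from zero, (A2) holds. On the full parameter space the likelihood is unbounded, as is well known for normal mixtures (Kiefer and Wolfowitz, 1956).

Take the full space and the conjugate dominating measure. This is a product of proper laws: normal for $\xi$ and $\xi_Z$, inverse gamma for $v$ and $v_Z$, and beta for $\lambda$. One might hope that the diagnostic would then reveal the absence of an MLE. It does not.

**Proposition 2:** *Let $T\ge3$. Suppose that the observations are distinct and that exactly one of them, $y_*$, is farthest from the sample mean. Let $\bar y_*$ and $s_*^2$ be the mean and variance, with divisor $T-1$, of the others. Under the conjugate dominating measure, every $\pi_J$ is proper, and as $J\to\infty$,*

$$\theta\to\big(y_*,\ 0,\ 1-1/T,\ \bar y_*-y_*,\ s_*^2\big)\quad\text{in probability.}$$

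*After suitable centering and multiplication of its coordinates by $(J,J^{3/2},J^{1/2},J^{1/2},J^{1/2})$, the vector $\theta$ has a nonsingular normal limit. In particular, $\varepsilon\to0$ for suitable $m$ and $\Sigma$.*

**Proof:** See Appendix A.3.

The failure is visible in the rates. By Theorem 2, a normal limit at a rate other than $\sqrt J$ is impossible under (A1) and (A2). The proposition concerns $J\to\infty$ for fixed data, and does not conflict with the good performance JJP report for $J\le20$.

## 5 Conclusion

For analytic log-likelihoods on a compact box, normality of the draws carries the information that JJP hoped it would. At finite $J$, joint normality controls the point estimate and the standard errors at a local maximum, uniformly over compact sets of data. In the limit, normality of the coordinates forces a unique and regular interior global maximum. The examples show that the limiting statement needs more than smoothness, more than four moments, and some restriction that excludes unbounded likelihoods. A natural next step is to find constants for Theorem 1(a) that are explicit and uniform in the sample size for particular state space models.

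## Appendix: Proofs

### A.1 Fixed J

The first lemma is a Markov inequality for analytic families. Such inequalities are known (Fefferman and Narasimhan, 1995; Roytwarf and Yomdin, 1997), and we include a short proof of the form we need. It uses the curve selection lemma (Łojasiewicz, 1965): if $x$ is in the closure of a semianalytic set, there is an analytic curve $x(\tau)$ with $x(0)=x$ that lies in the set for all small $\tau>0$.

**Lemma 1:** *Under (A1) and (A2) there is $K\ge1$ with the following property. For all $\theta_0,\theta_1\in\Theta$, $y\in\mathcal Y$ and $a\in\mathbb R^4$, the function*

$$F(t)=a_0+a_1t+a_2t^2+a_3\,\ell\big(\theta_0+t(\theta_1-\theta_0);y\big)$$

*satisfies $\max|F'|\le K\max|F|$ and $\max|F''|\le K\max|F|$, with maxima over $[0,1]$.*

**Proof:** By homogeneity take $|a|=1$, so that $p=(\theta_0,\theta_1,y,a)$ ranges over a compact set $P$. The functions

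$$N_0(p)=\int_0^1F^2\,dt,\qquad N_1(p)=\int_0^1\big(F'^2+F''^2+F'''^2\big)\,dt$$

are analytic near $P$. We have $N_0\le\max|F|^2$, and both $\max|F'|^2$ and $\max|F''|^2$ are at most $2N_1$. It suffices to bound $N_1$ by a multiple of $N_0$ on $P$.

If this fails, some point $(p_*,0)$ with $p_*\in P$ is in the closure of the semianalytic set $\{(p,z):z>0,\ N_0(p)<zN_1(p)\}$. Select an analytic curve $(p(\tau),z(\tau))$ into this set. Along it, $F$ is analytic in $(t,\tau)$ near $[0,1]\times\{0\}$, and is not identically zero because $N_1>0$ for $\tau>0$. Hence $F=\tau^jH(t,\tau)$, with $H$ analytic and $H(\cdot,0)\not\equiv0$. So $N_1/N_0$ has a finite limit as $\tau\downarrow0$. This contradicts $N_1/N_0>1/z(\tau)\to\infty$. ∎

The second lemma is the classical decomposition of a function into plane waves.

**Lemma 2:** *For each $h\in C_c^\infty(\mathbb R^d)$ there is $c_h<\infty$ such that, if two probability measures $P,Q$ differ by at most $\varepsilon$ on every half-space, then $|\int h\,d(P-Q)|\le c_h\varepsilon$. The same constant works for all translates of $h$.*

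**Proof:** Fourier inversion in polar coordinates gives

$$h(u)=\int_{|v|=1}h_v(v'u)\,dv,\qquad h_v(t)=(2\pi)^{-d}\int_0^\infty r^{d-1}\hat h(rv)e^{irt}dr.$$

The function $r\mapsto r^d\hat h(rv)1_{\{r>0\}}$ and its weak derivative are bounded in $L^2(\mathbb R)$, uniformly in $v$. By Plancherel's theorem so is $(1+|t|)h_v'(t)$, and hence $\sup_v\int|h_v'|<\infty$. Integration by parts gives $|\int h_v(v'u)\,d(P-Q)|\le\varepsilon\int|h_v'|$. Now integrate over $v$. The last claim holds because translates of half-spaces are half-spaces. ∎

**Proof of Theorem 1.** Put $A=\Sigma^{1/2}$, $u=A^{-1}(\theta-m)$ and $\Omega=A^{-1}(\Theta-m)$. Let $P$ be the law of $u$, $\phi$ the standard normal density on $\mathbb R^d$, and $B$ the closed unit ball. The constant $c$ is reduced finitely many times below.

*Step 1: the ball lies inside $\Omega$.* If a point of $B$ is not interior to the convex set $\Omega$, there is a unit vector $v$ with $v'u\le1$ on $\Omega$. Then $\varepsilon\ge\Phi(-1)$. So $B$ is interior to $\Omega$ once $c<\Phi(-1)$.

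*Step 2: the log-density is uniformly close to quadratic.* On $\Omega$, write the density of $P$ as $\phi\,e^{f+r}$, where

$$f(u)=J\ell(m+Au)+\tfrac12|u|^2+\text{const},\qquad r(u)=\log\frac{\mu(m+Au)}{\mu(m)}.$$

On $B$ we have $|r|\le\Lambda s$. Lemma 1 applies to $f$ on every segment in $\Omega$.

Let $\eta=\max_B|f|$, attained at $u_0$, and let $\rho=1/(2K)$. For every $u\in B$, Lemma 1 gives

$$|f(u_0+\rho(u-u_0))-f(u_0)|\le\eta/2.$$

So on the ball $B'=(1-\rho)u_0+\rho B\subset B$, either $f\ge\eta/2$ throughout or $f\le-\eta/2$ throughout.

Suppose that $\zeta=\eta/2-\Lambda s$ is positive. Then $e^{f+r}-1$ has constant sign on $B'$ and modulus at least $1-e^{-\zeta}$. Fix a smooth probability density $h$ supported in $\rho B$, and apply Lemma 2 to its translate supported in $B'$. This yields

$$(1-e^{-\zeta})\min_B\phi\le c_h\varepsilon .$$

For small $c$ it follows that $\zeta\le2c_h\varepsilon/\min_B\phi$, which also holds trivially if $\zeta\le0$. Therefore

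$$\eta\le C_1\delta, \tag{6}$$

where $C_1$ depends only on $d$ and $K$.

*Step 3: part (a).* Let $G(u)=J\ell(m+Au)$. For $|u|\le1/2$ and $|v|=1$, apply Lemma 1 to $f$ on the segment from $u$ to $u+v/2$. This gives

$$|\nabla G(u)+u|\le2K\eta,\qquad\|\nabla^2G(u)+\mathrm{Id}\|\le4K\eta. \tag{7}$$

Take $c$ so small that $4K\eta\le1/2$. Then $G$ is strictly concave on $\frac12B$, and $u'\nabla G(u)<0$ on its boundary. So $G$ has exactly one critical point $\tilde u$ there, and $|\tilde u|\le2K\eta$. Put $\tilde\theta=m+A\tilde u$. Since $-\nabla^2G(\tilde u)=JA\,I(\tilde\theta)A$, (6) and (7) give (3).

*Step 4: part (b).* Let $M_2$ bound $\|\nabla^2\ell\|$ on $\Theta\times\mathcal Y$, let $\Delta$ be the diameter of $\Theta$, and put $D=\det(J\Sigma)^{1/2}$. By (7), $JM_2\Sigma\succeq\frac12\mathrm{Id}$, so $\|A^{-1}\|\le\sqrt{2JM_2}$.

Suppose that $\theta^\dagger\ne\tilde\theta$ is critical and $\ell(\theta^\dagger)\ge\ell(\tilde\theta)$. Write $A^{-1}(\theta^\dagger-m)=Rv$ with $|v|=1$. By (a), $R>1/2$.

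We first bound $R$. The set $E=\theta^\dagger+J^{-1/2}(\Theta-\theta^\dagger)$ lies in $\Theta$ and has volume $J^{-d/2}|\Theta|$. By Taylor's theorem at $\theta^\dagger$, the density $\pi_J$ on $E$ is at least $e^{-M_2\Delta^2/2-\Lambda\Delta}\pi_J(\tilde\theta)$. By (6), $\pi_J(\tilde\theta)\det A$ is bounded below by a positive constant. Hence $\pi_J(E)\ge c_2/D$ for a constant $c_2>0$.

In the coordinates $u$, the set $E$ lies within distance $C_2=\Delta\sqrt{2M_2}$ of $Rv$. It is thus contained in the half-space $\{v'u\ge R-C_2\}$. If $\delta D\le c_2/2$, we obtain

$$\Phi(C_2-R)\ge c_2/D-\varepsilon\ge\delta.$$

Here $\delta>0$, because $\pi_J$ has compact support. The Gaussian tail bound gives

$$R\le C_2+\sqrt{2\log(1/\delta)}. \tag{8}$$

Next we extend (6) along the ray. For $0<t\le R$ let $S(t)=\max_{0\le\tau\le t}|f(\tau v)|$. Lemma 1 on the segment from $0$ to $tv$ gives $|v'\nabla f(tv)|\le KS(t)/t$. Hence

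$$S(t)\le\eta+\int_{1/2}^tK\,S(\tau)\,\frac{d\tau}{\tau}\qquad(1/2\le t\le R),$$

and Gronwall's inequality yields $S(R)\le\eta(2R)^K$.

Since $\nabla G(Rv)=0$, we have $v'\nabla f(Rv)=R$. Therefore

$$\tfrac14\le R^2\le KS(R)\le KC_1\delta\,(2R)^K.$$

By (8), the right side tends to zero with $\delta$. This is a contradiction when $c$ is small.

*Step 5: part (c).* Write $f=p+e$, where $p$ is the Taylor polynomial of degree $k$ at $0$. On $B$, the remainder $e$ and its first two derivatives are at most $JMs^{k+1}$ in norm. By the classical Markov inequality, $p$ satisfies the conclusion of Lemma 1 on every segment, with $K=4k^4$.

Step 2, applied to $(p,r+e)$ in place of $(f,r)$, gives $\max_B|p|\le C_1(\delta+JMs^{k+1})$. Then (7) holds with $\eta=\max_B|p|$ and an extra term $JMs^{k+1}$ on each right side. The rest of Step 3 is unchanged. ∎

### A.2 Convergence in J

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997). Let $F\not\equiv0$ be analytic on a connected open neighborhood $O$ of $\Theta$. After shrinking $O$, there are a $d$-dimensional analytic manifold $\mathcal M$ and a proper analytic map $\varphi:\mathcal M\to O$ that is an isomorphism over $\{F\ne0\}$. Every point of $\mathcal M$ is the origin of a chart in which $F\circ\varphi$ and the Jacobian determinant of $\varphi$ are monomials times nonvanishing analytic functions. By unique factorization of analytic germs, the same holds for each factor of $F$.

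The next lemma follows the standard computation of singular Laplace integrals (Watanabe, 2009), while keeping track of a second function $q$.

**Lemma 3:** *Assume (A1) and (A2). Let $V=\max_\Theta\ell-\ell$, let $q$ be analytic near $\Theta$, and suppose that neither vanishes identically on $\Theta$. There are $\gamma>0$ and random variables $W\ge0$, $U\ne0$ and $R\sim\mathrm{Gamma}(\gamma,1)$, with $R$ independent of $(W,U)$, such that:*

*(i) for each $J$, a draw $\theta\sim\pi_J$ can be coupled with $(W,U,R)$ so that, as $J\to\infty$,*

$$q(\theta)=U\,(R/J)^W\,(1+o_P(1));$$

*(ii) if $W$ is constant and all moments of $U$ are finite, then $U$ is bounded.*

**Proof:** Resolve the product of $V$, $q$ and the $2d$ affine functions defining the faces of $\Theta$. Cover the compact set $\varphi^{-1}(\Theta)$ by finitely many coordinate cubes $(-1,1)^d$ whose closures lie in charts as above. Give each cube the weight $\prod_i(1-u_i^2)$, extended by zero, and divide by the sum of all the weights. This is a continuous partition of unity on $\varphi^{-1}(\Theta)$.

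The face functions have constant signs on each open orthant of a cube. Each orthant is therefore mapped either into $\Theta$ or into its complement. Keep those of the first kind and call them pieces. After reflections, $\mu(\theta)d\theta$ on $\Theta$ is the sum, over the pieces, of the images of measures $\psi(u)u^hdu$ on $(0,1)^d$, and

$$V\circ\varphi=a(u)\,u^k,\qquad q\circ\varphi=b(u)\,u^n .$$

Here $h,k,n$ are multi-indices. The functions $\psi\ge0$, $a>0$ and $b\ne0$ are continuous on $[0,1]^d$, and $\psi(0)>0$.

A piece with $k=0$ contributes an exponentially small amount to $\int e^{-JV}\mu$. Some piece has $k\ne0$, since $V$ has a zero in $\Theta$. On such a piece let $\gamma=\min_{k_i>0}(h_i+1)/k_i$, attained exactly at $i=1,\dots,\nu$ after relabeling. Write $u=(x,z)$ with $x=(u_1,\dots,u_\nu)$, and let $\bar h,\bar k,\bar n$ be the exponents of $z$. Every component of $\bar h-\gamma\bar k$ exceeds $-1$.

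Substitute $x_i^{k_i}=e^{-\tau p_i}$, with $\tau>0$ and $p$ in the unit simplex. Then put $r=Je^{-\tau}z^{\bar k}$. The measure $e^{-JV\circ\varphi}\psi\,u^hdu$ becomes a constant times

$$J^{-\gamma}\,\tau^{\nu-1}1_{\{\tau>0\}}\,\psi(u)\,e^{-a(u)r}\,r^{\gamma-1}z^{\bar h-\gamma\bar k}\,dr\,dp\,dz,\qquad\tau=\log\frac{Jz^{\bar k}}r. \tag{9}$$

For almost every fixed $(r,p,z)$, we have $\tau/\log J\to1$ and $x\to0$. For $J\ge3$, we also have $\tau/\log J\le1+|\log r|$. By dominated convergence, the density in (9), divided by $J^{-\gamma}(\log J)^{\nu-1}$, converges in $L^1$ to the nonzero function

$$\psi(0,z)\,e^{-a(0,z)r}\,r^{\gamma-1}z^{\bar h-\gamma\bar k}. \tag{10}$$

Call a piece dominant if it has the smallest $\gamma$ and, among those, the largest $\nu$. The joint law of the piece and $(r,p,z)$ converges in total variation to a mixture of the laws (10) over the dominant pieces. Under this limit, $R=a(0,z)r$ is $\mathrm{Gamma}(\gamma,1)$ and is independent of the piece and of $(p,z)$. Define

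$$W=\sum_{i\le\nu}\frac{p_in_i}{k_i},\qquad U=b(0,z)\,a(0,z)^{-W}z^{\bar n-W\bar k}.$$

Then, exactly,

$$q\circ\varphi=\frac{b(u)}{b(0,z)}\,U\,(R/J)^W .$$

A maximal coupling with the limit law, together with $x\to0$, proves (i).

For (ii), let $W=w$. On each dominant piece, $|U|$ is comparable to $z^{\bar n-w\bar k}$. Since $\psi(0)>0$, the density of $z$ near the origin is comparable to $z^{\bar h-\gamma\bar k}$. A negative component of $\bar n-w\bar k$ would therefore make a high moment of $U$ infinite. So all components are nonnegative, and $U$ is bounded. ∎

**Proof of Theorem 2.** The function $g$ is bounded and the normal law has unbounded support, so (4) forces $a_n\to0$ and $b_n$ to stay bounded. Pass to a subsequence with $b_n\to g^*$. Along it, $g\to g^*$ in probability. The measures $\pi_J$ concentrate on the compact set of global maximizers, so $g^*=g(\hat\theta)$ for one of them.

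By (4), $g$ is not constant. Neither is $\ell$, since otherwise $\pi_J$ would not depend on $J$ and $g$ would equal $g^*$. We may thus apply Lemma 3 to $q=g-g^*$.

*The exponent $W$ is constant.* Put $c_n=a_n+|b_n-g^*|$. Along a further subsequence, $q/c_n\Rightarrow\alpha Z+\beta$, where $Z$ is standard normal, $\alpha\ge0$ and $\alpha+|\beta|=1$. This limit is almost surely nonzero, so $\log|q|-\log c_n$ is tight. By Lemma 3(i), $\log|q|+W\log J_n$ is also tight. Hence $W\log J_n+\log c_n$ is tight, which forces $W$ to equal a constant $w$. Consequently, along the full sequence,

$$J^wq\Rightarrow R^wU.$$

Since $U\ne0$ and $q\to0$ along a subsequence, $w>0$.

*The factor $U$ is bounded.* The law of $R^wU$ is continuous. By (4) and the convergence of types theorem, it is $N(\kappa,\sigma^2)$ for some $\kappa\in\mathbb R$ and $\sigma>0$. By independence, $E|U|^j=E|R^wU|^j/ER^{wj}<\infty$ for all $j$. Lemma 3(ii) shows that $U$ is bounded.

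*The rate and the center.* Let $u_+\in(0,\infty)$ be the essential supremum of $U$. For $0<u<u_+$ and $t>0$,

$$P(U>u)\,P\big(R>(t/u)^{1/w}\big)\le\Phi\Big(\frac{\kappa-t}\sigma\Big)\le P\big(R>(t/u_+)^{1/w}\big).$$

Taking logarithms gives, as $t\to\infty$,

$$(t/u_+)^{1/w}-O(\log t)\le\frac{(t-\kappa)^2}{2\sigma^2}\le(t/u)^{1/w}+O(\log t). \tag{11}$$

Thus $w=1/2$. Letting $u\uparrow u_+$ gives $u_+^2=2\sigma^2$. The left inequality in (11) now reads $\kappa t/\sigma^2\le O(\log t)$, so $\kappa\le0$. The same argument for $-U$ gives $\kappa\ge0$.

We have shown that $\sqrt J\,q\Rightarrow N(0,\sigma^2)$. The statements about $a_n$ and $b_n$ follow from convergence of types applied to the original sequence in (4). ∎

**Proof of Theorem 3.** By Theorem 2, there is $\theta^*\in\Theta$ such that each $\sqrt J(\theta_i-\theta_i^*)$ has a nondegenerate normal limit. Such a limit charges both half-lines, so $\theta^*$ is interior. The vector $\sqrt J(\theta-\theta^*)$ is tight. Hence $\pi_J$ concentrates at $\theta^*$, which must be a global maximizer.

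Let $Z_J=\int_\Theta e^{-JV}\mu$. For any interior global maximizer $\theta^\dagger$ and any bounded Borel set $E$, Taylor's theorem gives

$$J^{d/2}Z_J\,\pi_J\big(\theta^\dagger+J^{-1/2}E\big)\to\mu(\theta^\dagger)\int_Ee^{-u'I(\theta^\dagger)u/2}\,du. \tag{12}$$

Take $\theta^\dagger=\theta^*$ and a ball $E$ whose probability in (12) stays above $1/2$. This shows that $J^{d/2}Z_J$ is bounded. The right side of (12) is then bounded uniformly in $E$, so $I(\theta^*)$ is positive definite.

By (12) and the same bound, a second interior global maximizer would retain mass bounded away from zero. This contradicts concentration at $\theta^*$. Finally, tightness and (12) identify the limit as $N(0,I(\theta^*)^{-1})$. ∎

### A.3 The Jump-Diffusion Model

**Proof of Proposition 2.** Put $\bar\xi=\xi+\xi_Z$ and $\bar v=v+v_Z>v$. Let $2\varrho$ be the smallest gap between observations. Let $y_i$ be the observation nearest to $\xi$, and put $z=(\xi-y_i)/\sqrt v$.

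*A global bound.* Expand (5) according to the set of days without a jump. If this set contains some $t\ne i$, the term is at most $v^{-T/2}e^{-\varrho^2/(2v)}$. If it is empty, the term is at most $\bar v^{-T/2}e^{-\varrho^2/(2\bar v)}$. Both expressions are bounded. Only the set $\{i\}$ remains, so

$$v^{-1/2}F_i\le\mathcal L\le v^{-1/2}F_i+C_0,\qquad F_i=n(z;0,1)\,(1-\lambda)\lambda^{T-1}\prod_{t\ne i}n(y_t;\bar\xi,\bar v). \tag{13}$$

The function $F_i$ is bounded, because its product involves at least two distinct observations. The dominating density of $v$ is proportional to $v^{-\alpha_0-1}e^{-\beta_0/v}$, with $\alpha_0,\beta_0>0$. It has all negative moments, so every $\pi_J$ is proper.

*The limiting objective.* Put $x=Jv$ and $w=(x,z,\lambda,\bar\xi,\bar v)$. Define

$$G_J=J^{-1/2}\mathcal L\,e^{-\beta_0/x},\qquad H_i(w)=x^{-1/2}e^{-\beta_0/x}F_i,\qquad\mu_0=\mu\,e^{\beta_0/v}.$$

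Then $\pi_J\propto G_J^J\,\mu_0$, and (13) gives $H_i\le G_J\le H_i+C_0J^{-1/2}$.

Each $H_i$ is a product of separate functions of $x$, $z$, $\lambda$ and $(\bar\xi,\bar v)$. Its positive superlevel sets are compact. It has a unique maximizer, which is nondegenerate: $x=2\beta_0$, $z=0$, $\lambda=1-1/T$, and $(\bar\xi,\bar v)$ equal to the mean and variance of the observations other than $y_i$. The maximum value is a decreasing function of that variance, which equals

$$\frac1{T-1}\Big[\sum_t(y_t-\bar y)^2-\frac T{T-1}(y_i-\bar y)^2\Big].$$

So the largest of these maxima, $H^*$, occurs only for $y_i=y_*$. Write $H_*$ for the corresponding function and $w^*$ for its maximizer.

*Localization.* Let $N$ be a small closed ball around $w^*$, in the coordinates attached to $y_*$. Outside $N$, $G_J\le H^*-c_0$ for some $c_0\in(0,H^*)$ and all large $J$. By (13), $\int G_J\,\mu_0\,d\theta$ is at most a constant times

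$$\int_0^\infty(1+v^{-1/2})\,v^{-\alpha_0-1}e^{-\beta_0/(Jv)}\,dv,$$

which grows polynomially in $J$. The integral of $G_J^J\mu_0$ outside $N$ is therefore at most $(H^*-c_0)^{J-1}$ times a polynomial in $J$.

*The local limit.* On $N$,

$$J^{-1/2}\mathcal L=\Big[\frac{(1-\lambda)\,n(z;0,1)}{\sqrt x}+\frac{\lambda\,n(y_*;\bar\xi,\bar v)}{\sqrt J}\Big]\prod_{y_t\ne y_*}\big[\lambda\,n(y_t;\bar\xi,\bar v)+e_{t,J}(w)\big],$$

where each $e_{t,J}$ and its derivatives are exponentially small in $J$. Hence $\log G_J\to\log H_*$ in $C^3(N)$. For small $N$ and large $J$, the function $\log G_J$ is uniformly strictly concave on $N$, with a maximizer $w_J\to w^*$.

The product of $\mu_0$ and the Jacobian of $w\mapsto\theta$ is a power of $J$ times a function that converges uniformly on $N$ to a positive continuous limit. So $N$ carries mass $(H^*+o(1))^J$, which dominates the rest. Taylor expansion at $w_J$ and dominated convergence give

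$$\sqrt J(w-w_J)\Rightarrow N\Big(0,\big[-\nabla^2\log H_*(w^*)\big]^{-1}\Big).$$

*Return to $\theta$.* We have $v=x/J$, $\xi=y_*+z\sqrt{x/J}$, $\xi_Z=\bar\xi-\xi$ and $v_Z=\bar v-v$. This gives the stated limit in probability. Center $\theta$ at the image of $w_J$ and scale it as in the proposition. Since $z_J\to0$, the result is

$$\sqrt J\,\Big(\sqrt{2\beta_0}\,(z-z_J),\ x-x_J,\ \lambda-\lambda_J,\ \bar\xi-\bar\xi_J,\ \bar v-\bar v_J\Big)+o_P(1),$$

which has a nonsingular normal limit. Weak convergence to such a law is uniform over half-spaces (Ranga Rao, 1962), so $\varepsilon\to0$. ∎
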